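\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\B}{\mathcal{B}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}

\title{The price of identification in parallel block coordinate descent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Identification strategies try to keep a block coordinate method away from the blocks that vanish at the solution. We determine what it costs not to know these blocks. Consider a composite convex problem with $m$ blocks, condition number $\kappa$, and $s$ nonzero blocks at the solution. We give a parallel method with adaptive probabilities whose expected number of gradient evaluations on the zero blocks, over its whole run, is $\widetilde O(s(m+\sqrt{m\kappa}))$. This bound does not depend on the accuracy, on the size of the nonzero blocks, or on any complementarity margin. For relative accuracy $\varepsilon\le 8^{-s-1}$ and blocks of arbitrary size, we prove that the optimal total number of evaluations among all randomized methods is $s(m+\sqrt{m\kappa})+s\sqrt\kappa\log(1/\varepsilon)$, up to powers of $\log(m\kappa)$.
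\end{abstract}

\section{Introduction}

Block coordinate descent methods (BCDMs) are widely used for large problems with sparse solutions~\cite{N12,RT16}. With $m$ blocks and condition number $\kappa$, an accelerated BCDM spends $O(m\sqrt\kappa)$ block gradients per digit of accuracy~\cite{FR15,FQ20}. If the $s$ blocks that are nonzero at the solution were known, $O(s\sqrt\kappa)$ would suffice. Identification strategies, working sets~\cite{JG15} and screening rules~\cite{FGS15} all aim at this gap.

Lopes, Santos and Silva~\cite{LSS19} used an identification function~\cite{FFK98} to sample the apparently free blocks more often, and later parallelized the method~\cite{LSS25}. Their experiments show clear gains. Their linear rate, however, does not improve when $s$ is small, and it starts at an iteration that they cannot estimate in general.

Other guarantees depend on fine features of the instance. Under strict complementarity, BCDMs identify the active set in finite time~\cite{W12}, but the known bounds diverge as the complementarity margin tends to zero~\cite{NLS22}. Results for degenerate problems~\cite{DILY26} also involve constants of the instance. The best fixed probabilities for an accelerated BCDM depend on the solution itself~\cite{QR16}. To our knowledge, it was not known whether the total work spent on the zero blocks can be bounded by $m$, $s$ and $\kappa$ alone, nor how much work is unavoidable.

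We answer both questions. Up to logarithms, \emph{each nonzero block costs $m+\sqrt{m\kappa}$ evaluations to find}. Our method, Parallel Reweighted BCDM, does not know $s$ and never declares a zero block to be free. However high the requested accuracy is, it spends
\[
\widetilde O\big(s(m+\sqrt{m\kappa})\big)
\]
evaluations on zero blocks (Theorem~\ref{th:upper}). Here $\widetilde O$ hides only powers of $\log(m\kappa)$. For instance, if $s=O(1)$ and $\kappa=m$, all the work on zero blocks amounts to a polylogarithmic number of passes, whereas the bound for uniform sampling is $\sqrt m$ passes per digit. Theorem~\ref{th:lower} shows that at high accuracy the total cost of the method is optimal among all randomized methods.

The method gives each block its own proximal step size and samples it in proportion to the square root of that size, in the spirit of~\cite{AQRY16}. Each step either decreases a merit function or enlarges the step sizes of the unknown free blocks. This way of counting comes from Clarkson's reweighting algorithm~\cite{C95}. Axiotis and Sviridenko~\cite{AS21} use a related alternative to bound the sparsity of hard thresholding. Our lower bounds use the hidden directions and flat regions of~\cite{NY83,WS16}. A related search problem, for the terms of a finite sum, is studied in~\cite{D26}.

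Section~\ref{sec:back} states the problem, and Section~\ref{sec:prox} describes the inner solver. Section~\ref{sec:method} presents the method and its complexity. The lower bounds are in Section~\ref{sec:lower}, and Section~\ref{sec:final} discusses what remains open.

\section{Background}\label{sec:back}

We study
\begin{equation}\label{eq:prob}
\min_{x\in\R^n}\ F(x):=f(x)+\psi(x),\qquad \psi(x)=\sum_{i=1}^m\psi_i(x_i),
\end{equation}
where $x=\sum_iU_ix_i$ is split into $m$ blocks of arbitrary sizes. Each $\psi_i$ is closed, convex and finite at $0$, and it includes the indicator of any bounds on $x_i$. Its proximal mapping is available. The starting point is $0$, and $\supp x=\{i: x_i\neq0\}$.

\begin{assumption}\label{as:smooth}
The function $f$ is convex and differentiable on $\R^n$, and $\|\nabla_if(x+U_ih)-\nabla_if(x)\|\le\|h\|$ for all $x$, $h$ and $i$.
\end{assumption}

Norms are Euclidean unless indicated. Constants $L_i$ and block norms given by matrices $B_i$, as in~\cite{LSS25}, reduce to this case through the variables $(L_iB_i)^{1/2}x_i$.

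\begin{assumption}\label{as:growth}
Problem~\eqref{eq:prob} has a minimizer $x^*$, with value $F^*$, and $F(x)-F^*\ge\|x-x^*\|^2/(2\kappa)$ for all $x$ and a known $\kappa\ge1$.
\end{assumption}

This is the quadratic growth form of the error bound~\cite{DL18}, for a unique solution. It does not require strong convexity. For example, it holds with some $\kappa$ for a Lasso problem on a bounded box whenever the solution is unique. By convexity it implies
\begin{equation}\label{eq:eb}
\|x-x^*\|\le2\kappa\|g\|\qquad\text{for all } g\in\partial F(x).
\end{equation}

\begin{definition}
The \textbf{free} blocks are those in $\I^*=\supp x^*$, and $s=|\I^*|\ge1$. An \textbf{evaluation} computes one $\nabla_if(x)$ with $x\in\dom\psi$. It is \textbf{wasted} if $i\notin\I^*$. A \textbf{batch} is a set of evaluations made at one point. With $\tau$ threads, a batch of size $b$ takes $\lceil b/\tau\rceil$ \textbf{rounds}.
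\end{definition}

Let $\omega\le m$ be a degree of partial separability of $f$~\cite{RT16}. This means that $f=\sum_Sf_S$, where each $f_S$ is convex, differentiable and depends only on a set $S$ of at most $\omega$ blocks. The choice $\omega=m$ is always valid, and $\omega$ will affect only the number of rounds.

\begin{lemma}\label{le:eso}
The gradient of $f$ is $\omega$-Lipschitz. If a random set $\B$ contains each block $i$ independently with probability $p_i\le1/\omega$, then
\begin{equation}\label{eq:eso}
\E f\Big(x+\sum_{i\in\B}U_ih_i\Big)\le f(x)+\sum_ip_i\big(\nabla_if(x)^Th_i+\|h_i\|^2\big).
\end{equation}
\end{lemma}
\begin{proof}
Let $\phi(h)=f(x+h)-f(x)-\nabla f(x)^Th$. As in~\cite{RT16}, Jensen's inequality for each $f_S$ gives $\phi(h)\le\omega^{-1}\sum_i\phi(\omega U_ih_i)\le\frac\omega2\|h\|^2$. For convex $f$ this is the first claim. Now replace the indicators of the events $i\in\B$ by their means, one at a time. By Assumption~\ref{as:smooth}, the left side of~\eqref{eq:eso} is at most $f(x+\sum_ip_iU_ih_i)+\frac12\sum_ip_i\|h_i\|^2$. Apply the bound on $\phi$ and $\omega p_i^2\le p_i$.
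\end{proof}

We recall three standard facts, valid in any Euclidean norm; see~\cite[Lemma 2.3]{BT09}. Let $G=f+\chi$, where $\chi$ is closed and convex and $\nabla f$ is $\Lambda$-Lipschitz. Let $\bar x$ minimize $G$, and let $Tx=\argmin_u\{\nabla f(x)^Tu+\frac\Lambda2\|u-x\|^2+\chi(u)\}$. Then
\begin{equation}\label{eq:pg}
\begin{gathered}
\|Tx-\bar x\|\le\|x-\bar x\|,\qquad G(Tx)-G(\bar x)\le\tfrac\Lambda2\|x-\bar x\|^2,\\
\|e(x)\|\le2\Lambda\|Tx-x\|,
\end{gathered}
\end{equation}
where $e(x)=\nabla f(Tx)-\nabla f(x)-\Lambda(Tx-x)\in\partial G(Tx)$.

For $G=F$ and $\Lambda=m$, define
\[
h(x)=Tx-x,\qquad \rho(x)=5m\kappa\|h(x)\|,\qquad P=700\,m\kappa .
\]
By~\eqref{eq:eb} and~\eqref{eq:pg}, $\|x-x^*\|\le(1+4m\kappa)\|h(x)\|$ and $\|h(x)\|\le2\|x-x^*\|$. Hence
\begin{equation}\label{eq:rho}
\|x-x^*\|\le\rho(x)\le P\|x-x^*\|.
\end{equation}
Thus $\rho$ serves as an identification function: a block with $\|x_i\|>\rho(x)$ is certainly free. Computing it takes one batch of $m$ evaluations.

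\section{On the weighted proximal step}\label{sec:prox}

Fix a set $A$ of blocks and weights $\eta_i>0$, $i\in A$. Let $F_A$ be the restriction of $F$ to vectors supported on $A$. Write $v/\eta$ for the vector with blocks $v_i/\eta_i$, and use the pair of dual norms
\[
|v|^2=\sum_{i\in A}\|v_i\|^2/\eta_i,\qquad |g|_*^2=\sum_{i\in A}\eta_i\|g_i\|^2 .
\]
Given $y\in\dom F_A$ and $\theta\in(0,1]$, we minimize $G(x)=F_A(x)+\frac12|x-y|^2$ with a relative error criterion of the kind used in~\cite{SS99}. We look for $x^+$ and $g$ such that
\begin{equation}\label{eq:rel}
g\in\partial F_A(x^+),\qquad \big|g+(x^+-y)/\eta\big|_*\le\theta\,|x^+-y| .
\end{equation}
We use the following case of the analysis of the accelerated proximal method ALPHA.

\begin{proposition}[Qu and Richt\'arik \cite{QR16}]\label{pr:alpha}
Let $G=f+\chi$, with $\chi$ closed, convex and block separable, and let $\bar x$ minimize $G$. Let $\B$ be a random set with inclusion probabilities $p_i>0$ that satisfies~\eqref{eq:eso}. Each iteration of ALPHA evaluates the blocks of a fresh copy of $\B$ at one point of $\dom\chi$, and its iterates satisfy
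\[
\E\,G(x^{k+1})-G(\bar x)\le\frac4{k^2}\Big(\frac{G(x^0)-G(\bar x)}{\min_ip_i^2}+\sum_i\frac{\|x^0_i-\bar x_i\|^2}{p_i^2}\Big).
\]
\end{proposition}

\begin{lemma}\label{le:solve}
There is a randomized routine $\textsc{Solve}(A,y,\eta,\theta)$ that stops almost surely and returns a pair satisfying~\eqref{eq:rel}. It evaluates only blocks in $A$. With $L=\log((2+m\eta_{\max})/\theta)$, in expectation it evaluates block $i$ at most $O((1+\sqrt{\eta_i})L)$ times and uses $O(\omega(1+\sqrt{\eta_{\max}})L)$ batches.
\end{lemma}
\begin{proof}
Put $\nu=\omega(1+\sqrt{2\eta_{\max}})$, and sample the blocks of $A$ independently with probabilities
\[
p_i=(1+\sqrt{2\eta_i})/\nu .
\]
Then $1/\nu\le p_i\le1/\omega$ and $p_i^{-2}\le\nu^2/(2\eta_i)$. Since $\frac12|x-\bar x|^2\le G(x)-G(\bar x)$, Lemma~\ref{le:eso} and Proposition~\ref{pr:alpha} show that a cycle of $\lceil4\nu\rceil+1$ iterations halves the expected gap.

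In the norm $|\cdot|$, the gradient of $f$ is Lipschitz with constant $\Lambda=1+m\eta_{\max}$. Let $T$ and $e$ be as in~\eqref{eq:pg} for this norm. Start at $z^0=Ty$, and obtain $z^{j+1}$ from $z^j$ by one cycle. For each $j\ge0$, test~\eqref{eq:rel} with $x^+=Tz^j$ and $g=e(z^j)-(x^+-y)/\eta$. The test evaluates every block of $A$ twice.

Let $D=|y-\bar x|$. If $D=0$, the first test succeeds. Otherwise it suffices that $|z^j-\bar x|\le\theta D/(5\Lambda)$, because then $|e(z^j)|_*\le4\theta D/5$ and $|x^+-y|\ge4D/5$. By~\eqref{eq:pg}, $\E|z^j-\bar x|^2\le2^{-j}\Lambda D^2$. So test $j$ fails with probability at most $25\Lambda^3\theta^{-2}2^{-j}$, and the expected number of cycles is $O(L)$.
\end{proof}

\section{Parallel Reweighted BCDM}\label{sec:method}

Lemma~\ref{le:solve} charges the square root of each weight. Giving weight $\kappa$ to all blocks costs $m\sqrt\kappa$. A \emph{total} weight of order $\kappa$ costs only $m+\sqrt{m\kappa}$, however it is distributed. We show that this smaller budget is enough to locate the free blocks.

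\subsection{A contraction step for the method}

Let $\I$ be a set of blocks already known to be free, and let $\sigma$ be a guess for the number of other blocks that matter at the current accuracy. Denote by $t_\sigma(\I)$ the norm of what is left of $x^*$ after deleting the blocks in $\I$ and the $\sigma$ largest remaining blocks.

\begin{algorithm}[ht]
\caption{$\textsc{Contract}(r,\I,\sigma)$}\label{al:contract}
\begin{algorithmic}[1]
\If{$\sigma=0$}
\State \Return the point given by $\textsc{Solve}(\I,r,\eta,1/8)$ with all $\eta_i=10^5\kappa$ (or $0$, if $\I=\emptyset$).
\EndIf
\State Set $\alpha=1/\sigma$, $\bar\eta=10^5\kappa/\sigma$, $K=\lceil20\sigma\ln P\rceil$, $\theta=1/(8K)$ and $x=r+h(r)$.
\State Set $\eta_i=\bar\eta$ for $i\in\I\cup\supp r$, and $\eta_i=\bar\eta/m$ otherwise.
\For{$k=1,\dots,K$}
\State $(x,g)\gets\textsc{Solve}\big([m],\,r+(1-\alpha)(x-r),\,\eta,\,\theta\big)$.
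\State If $g\ne0$, set $\eta_i\gets\min\big\{\bar\eta,\ \eta_i\big(1+\bar\eta\|g_i\|^2/|g|_*^2\big)\big\}$ for all $i$ at once.
\EndFor
\State \Return $x$, with all blocks set to zero except those in $\I$ and the $\sigma$ largest others.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{le:contract}
Let $r\in\dom\psi$ have at most $\sigma$ nonzero blocks outside $\I$. Let $R>0$ satisfy $\|r-x^*\|\le R$ and $Pt_\sigma(\I)\le R$. Then the output of Algorithm~\ref{al:contract} is within $R/2$ of $x^*$.
\end{lemma}
\begin{proof}
Write $t=t_\sigma(\I)$. First let $\sigma=0$, and let $(x^+,g)$ be the pair computed. Let $x'$ agree with $x^+$ on $\I$ and with $x^*$ elsewhere, and put $D=\|x'-x^*\|$. Since $\|x'-x^+\|=t$, the function $F$ has a partial subgradient at $x'$, in the blocks of $\I$, within $mt$ of $g$. The difference $x'-x^*$ is supported on $\I$, so the argument for~\eqref{eq:eb} gives $D\le2\kappa(\|g\|+mt)$. By~\eqref{eq:rel}, $\|g\|\le2(D+R)/(10^5\kappa)$. Hence $D\le R/4$ and $\|x^+-x^*\|\le D+t\le R/2$.

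Now let $\sigma\ge1$. We use the merit function
\[
\Gamma=F(x)-F^*+\tfrac\alpha2|x-r|^2 .
\]
The weights never decrease, so updating them cannot increase $\Gamma$. By~\eqref{eq:pg}, its initial value is at most $mR^2/2+2\alpha mR^2/\bar\eta\le mR^2$.

Consider one step from $x$ to $x^+$, with merit values $\Gamma$ and $\Gamma^+$ measured in the weights of that step. Put
\[
u=x^+-r,\qquad \Delta=x^+-x,\qquad a=|\Delta|,\qquad b=\sqrt{2\alpha\Gamma^+}\ \ge\alpha|u| .
\]
The center $y$ of the step satisfies $x^+-y=(1-\alpha)\Delta+\alpha u$. So~\eqref{eq:rel} gives
\begin{equation}\label{eq:g}
g=-\big((1-\alpha)\Delta+\alpha u\big)/\eta+e,\qquad |e|_*\le\theta(a+b).
\end{equation}
Insert this in $F(x^+)-F(x)\le g^T\Delta$. Using $2u^T(\Delta/\eta)=|u|^2-|x-r|^2+a^2$ and $\theta\le1/8$, we obtain
\begin{equation}\label{eq:desc}
\Gamma-\Gamma^+\ge(1-\tfrac\alpha2)a^2-\theta(a+b)a\ge\tfrac14a^2-2\theta^2b^2 .
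\end{equation}
In particular $(1-4\theta^2)\Gamma^+\le\Gamma$. Thus the steps that increase the merit function multiply it by at most $2$ in total.

Call the step \emph{long} if $a\ge b/2$. For a long step,~\eqref{eq:desc} gives
\begin{equation}\label{eq:long}
\Gamma\ge(1+\alpha/16)\,\Gamma^+ .
\end{equation}

Suppose instead that the step is \emph{short}, that is, $a<b/2$. Let $d=x^*-r$. Convexity gives $F(x^+)-F^*\le g^Tu-g^Td$. By~\eqref{eq:g},
\[
\Gamma^++g^Td\le\big(a+\theta(a+b)\big)|u|-\tfrac\alpha2|u|^2\le\frac{(11b/16)^2}{2\alpha}\le\frac{\Gamma^+}2 .
\]
Also $|g|_*\le(1+\theta)(a+b)\le2b$. Therefore
\begin{equation}\label{eq:short}
-g^Td\ge\Gamma^+/2,\qquad |g|_*^2\le8\alpha\Gamma^+ .
\end{equation}

Let $H$ index the $\sigma$ largest blocks of $x^*$ outside $\I$, and let $H'=\{i\in H:\eta_i<\bar\eta\}$. We split $-g^Td$ into three parts. The blocks of weight $\bar\eta$ contribute at most $R|g|_*/\sqrt{\bar\eta}$. The blocks in $H'$ contribute at most $R\|g_{H'}\|$. The other blocks lie outside $\I\cup\supp r\cup H$ and have weight at least $\bar\eta/m$. They contribute at most $t\sqrt m\,|g|_*/\sqrt{\bar\eta}\le R|g|_*/\sqrt{\bar\eta}$.

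Consequently, if $\bar\eta\|g_{H'}\|^2\le|g|_*^2$, then~\eqref{eq:short} yields $\Gamma^+/2\le3R\sqrt{8\alpha\Gamma^+/\bar\eta}$, that is,
\[
\Gamma^+\le\gamma:=\frac{288R^2}{10^5\kappa}.
\]
So every short step with $\Gamma^+>\gamma$ has $\bar\eta\|g_{H'}\|^2>|g|_*^2$. After such a step, either a new block of $H$ reaches the weight $\bar\eta$, or $\prod_{i\in H}\eta_i$ at least doubles. All weights lie in $[\bar\eta/m,\bar\eta]$, so this happens at most $\sigma(1+\log_2m)\le2\sigma\ln P$ times.

Assume that $\Gamma^+>\gamma$ in all $K$ steps. Since $2mR^2/\gamma\le P$, inequality~\eqref{eq:long} allows at most $17\sigma\ln P$ long steps. Then $K\le19\sigma\ln P$, a contradiction. Hence some step has $\Gamma^+\le\gamma$, and the final merit value is at most $2\gamma$. By Assumption~\ref{as:growth}, the last iterate $x$ satisfies $\|x-x^*\|\le\sqrt{4\kappa\gamma}\le R/8$.

The output is a nearest point to $x$ among the vectors with at most $\sigma$ nonzero blocks outside $\I$. One such vector is at distance $t$ from $x^*$. So the output is within $t+R/4\le R/2$ of $x^*$.
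\end{proof}

The output is again an admissible input. By Lemma~\ref{le:contract} and~\eqref{eq:rho}, $k$ successive calls starting from $r$ produce a point $x$ with
\begin{equation}\label{eq:iter}
\rho(x)\le\max\big\{2^{-k}P\|r-x^*\|,\ P^2t_\sigma(\I)\big\}.
\end{equation}
The cost of a call does not depend on whether the guess $\sigma$ is good.

\begin{lemma}\label{le:cost}
Let $\sigma\le2m$, and let $r$ have at most $\sigma$ nonzero blocks outside $\I$. In expectation, Algorithm~\ref{al:contract} uses $O(\sigma(m+\sqrt{m\kappa})\log^3P)$ evaluations outside $\I$, $O((\sigma+1)|\I|\sqrt\kappa\log^2P)$ evaluations in $\I$, and $O((\sigma+1)\omega\sqrt\kappa\log^2P)$ batches.
\end{lemma}
\begin{proof}
For $\sigma=0$ this is Lemma~\ref{le:solve}. For $\sigma\ge1$, each update adds at most $\bar\eta\sum_i\eta_i\|g_i\|^2/|g|_*^2=\bar\eta$ to the total weight. Hence, at all times,
\[
\sum_{i\notin\I}\eta_i\le(\sigma+1+K)\bar\eta=O(\kappa\log P).
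\]
By the Cauchy--Schwarz inequality, $\sum_{i\notin\I}(1+\sqrt{\eta_i})=O(m+\sqrt{m\kappa\log P})$. Apply Lemma~\ref{le:solve} to the $K$ steps, with $L=O(\log P)$ and $\eta_{\max}=O(\kappa)$.
\end{proof}

\subsection{Complexity results}

Algorithm~\ref{al:main} works on the certified set $\I$ alone until $\rho$ shows that a free block is missing. It then doubles $\sigma$ until the error has dropped enough to certify new blocks.

\begin{algorithm}[ht]
\caption{Parallel Reweighted BCDM}\label{al:main}
\begin{algorithmic}[1]
\State Given $\varepsilon\in(0,1)$, set $x=0$, $\I=\emptyset$, $R=\rho(0)$ and $\ell=\lceil\log_2(P/\varepsilon)\rceil$.
\While{$R>2^{-\ell}\rho(0)$}
\State Set $q=\lceil\ell/(|\I|+1)\rceil$.
\State Apply $\textsc{Contract}(\cdot,\I,0)$ to $x$ successively $q+\lceil\log_2P\rceil$ times. Set $R'=\rho(x)$.
\If{$R'\le2^{-q}R$}
\State $R\gets R'$. \Comment{regular cycle}
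\Else \Comment{search cycle}
\For{$\sigma=1,2,4,\dots$}
\State Obtain $x'$ from $x$ by $\lceil5\log_2P\rceil$ successive calls of $\textsc{Contract}(\cdot,\I,\sigma)$.
\State Leave the loop if $\rho(x')\le R'/P^4$.
\EndFor
\State $\I\gets\I\cup\{i:\|x'_i\|>R'/P^4\}$.
\State Let $x$ equal $x'$ on $\I$ and $0$ elsewhere. Set $R=R'/P^3$.
\EndIf
\EndWhile
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:upper}
Under Assumptions~\ref{as:smooth} and~\ref{as:growth}, Algorithm~\ref{al:main} stops almost surely, with $\supp x\subset\I\subset\I^*$ and $\|x-x^*\|\le\varepsilon\|x^*\|$. Moreover:
\begin{enumerate}
\item[(a)] the expected number of wasted evaluations is $O\big(s(m+\sqrt{m\kappa})\log^4P\big)$;
\item[(b)] the expected number of all evaluations is
\[
Q=O\Big(\big[s(m+\sqrt{m\kappa})+s\sqrt\kappa\,(s+\log(1/\varepsilon))\big]\log^4P\Big);
\]
\item[(c)] with $\tau$ threads, the expected number of rounds is at most
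\[
Q/\tau+O\big(\omega\sqrt\kappa\,(s+\log(1/\varepsilon))\log^4P\big).
\]
\end{enumerate}
All implied constants are absolute.
\end{theorem}
\begin{proof}
We first show that $R$ never increases and that, between cycles,
\begin{equation}\label{eq:inv}
\supp x\subset\I\subset\I^*,\qquad\|x-x^*\|\le R .
\end{equation}
By~\eqref{eq:rho}, this holds initially and is preserved by regular cycles. Consider a search cycle, and let $t=t_0(\I)$ at its start. By~\eqref{eq:iter}, $R'\le\max\{2^{-q}R,P^2t\}$, while $R'>2^{-q}R>0$. Every vector supported on $\I$ is at distance at least $t$ from $x^*$. Therefore
\begin{equation}\label{eq:scale}
0<t\le R'\le P^2t,\qquad t\le R .
\end{equation}

Let $n_t$ be the number of blocks $i\notin\I$ with $\|x_i^*\|>t/P^7$. Clearly $n_t\ge1$. If $\sigma\ge n_t$, then $t_\sigma(\I)\le\sqrt m\,t/P^7\le R'/P^6$, and~\eqref{eq:iter} gives $\rho(x')\le R'/P^4$. So the inner loop stops, with $\sigma\le2n_t$, and the values of $\sigma$ that it tries add up to at most $4n_t$.

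When it stops, $\|x'-x^*\|\le R'/P^4$. Thus every block added to $\I$ is free. The new $x$ is within $(1+\sqrt m)R'/P^4\le R'/P^3$ of $x^*$, which proves~\eqref{eq:inv}. By~\eqref{eq:scale}, the new values of both $R$ and $t_0(\I)$ are at most $t/P$. In particular, $R$ decreases and $\I$ grows.

It follows that there are at most $s$ search cycles. A block counted in $n_t$ satisfies $t/P^7<\|x_i^*\|\le t$, and $t$ drops by a factor of at least $P$ between search cycles. So each free block is counted at most seven times. Over the entire run,
\begin{equation}\label{eq:sum}
\text{the values of $\sigma$ tried add up to at most } 28s .
\end{equation}

A regular cycle divides $R$ by at least $2^q$, where $\ell/(s+1)\le q\le\ell$. Hence there are at most $s+2$ regular cycles, and their values of $q$ add up to at most $2\ell$. The method therefore stops, and then $\|x-x^*\|\le2^{-\ell}\rho(0)\le\varepsilon\|x^*\|$. The search cycles have distinct values of $|\I|$, so their values of $q$ add up to at most $\ell(1+\ln s)+s$.

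It remains to add the costs, using Lemma~\ref{le:cost} conditionally on the past. There are $O((s+\log(1/\varepsilon))\log^2P)$ calls with $\sigma=0$, and they evaluate only blocks in $\I\subset\I^*$. By~\eqref{eq:sum}, the parameters $\sigma$ of all other calls add up to $O(s\log P)$. Finally, $\rho$ is computed $O(s)$ times. This gives (a) and (b). It also gives (c), since the number of rounds is at most the number of evaluations divided by $\tau$, plus the number of batches.
\end{proof}

By~\eqref{eq:inv}, the final set $\I$ equals $\I^*$ whenever $\varepsilon\|x^*\|<\min_{i\in\I^*}\|x_i^*\|$. So (a) also bounds the waste of exact identification, including on degenerate problems.

\section{Lower bounds}\label{sec:lower}

In this section $m\ge100$, $\kappa\ge100$, $1\le s\le m$ and $\varepsilon\le8^{-s-1}$. We consider all problems that satisfy Assumptions~\ref{as:smooth} and~\ref{as:growth} and have at most $s$ free blocks.

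A method may be randomized. It knows $\psi$ and all the parameters, and it receives the exact value $f(x)$ together with each evaluation. We call it \emph{$N$-successful} if, on each such problem, it makes at most $N$ evaluations and, with probability at least $2/3$, returns $x\in\dom\psi$ with $\|x-x^*\|\le\varepsilon\|x^*\|$. The number $N$ may not depend on the block sizes.

We use random instances built from vectors in $\R^p$. The dimension $p$ is chosen last, and $o(1)$ refers to $p\to\infty$.

\subsection{Hidden directions}

\begin{lemma}\label{le:hidden}
Let $u\in\R^p$, $p>N$, have a rotation invariant law. Let $x^1,\dots,x^{N+1}$ have norm at most one, each being determined by the previous products $u^Tx^k$ and by data independent of $u$. Then $\E\max_k(u^Tx^k)^2\le(N+1)\E\|u\|^2/p$.
\end{lemma}
\begin{proof}
Orthonormalize the vectors in order, choosing any new direction when one is dependent. By rotation invariance and induction, the coordinates of $u$ along these directions have the joint law of its first $N+1$ coordinates. The sum of their squares bounds every $(u^Tx^k)^2$.
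\end{proof}

The next construction hides the variables of a quadratic without moving its minimizer, which must stay exactly sparse. Let $V$ be a finite set of nodes, each assigned to a block. Each node $v$ has a scalar variable $z_v$, and an extra symbol $o$ has the constant value $z_o=1$. Take a family of sets $e\subset V\cup\{o\}$ such that each node lies in exactly two of them, and vectors $c_e\in\R^e$ with $\|c_e\|\le1$. Suppose that
\[
\Phi(z)=\tfrac12\sum_e(c_e^Tz_e)^2
\]
has Hessian at least $\lambda I$, with $0<\lambda\le2$, and vanishes at a point $z^*\in[-1,1]^V$.

Give each node a vector variable $x_v\in\R^p$ and a unit vector $u_v$, and put $z_v=u_v^Tx_v$. Let $M_e=(I-c_ec_e^T)^{1/2}$. Let $w_e=\|z_e^*\|$ if $z^*_e\ne0$, and let $w_e$ be any positive number otherwise. For small $\delta>0$, define
\begin{equation}\label{eq:mask}
f(x)=\frac12\|x\|^2-\frac14\sum_e\frac{w_e}{w_e-\delta}\big(\|M_ez_e\|-\delta\big)_+^2 ,
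\end{equation}
and let $\psi$ be the indicator of $\{\|x_v\|\le1,\ v\in V\}$.

\begin{lemma}\label{le:mask}
If $\delta$ is small enough, independently of $p$, this problem satisfies Assumptions~\ref{as:smooth} and~\ref{as:growth} whenever $\kappa\ge20/(9\lambda)$. Its minimizer is given by $x_v^*=z_v^*u_v$.
\end{lemma}
\begin{proof}
For $\delta=0$, the function~\eqref{eq:mask} equals $\frac12(\|x\|^2-\|z\|^2)+\frac12\Phi(z)$ up to a constant. It is $\lambda/2$-strongly convex and has zero gradient at $x^*$.

Both $(\|\cdot\|-\delta)_+^2$ and $\|\cdot\|^2-(\|\cdot\|-\delta)_+^2$ are convex, and the factors $w_e/(w_e-\delta)$ tend to one. So for small $\delta$, the function $f$ is $9\lambda/20$-strongly convex and $\frac12\|x\|^2-f$ is convex. Hence $\nabla f$ is $1$-Lipschitz. Finally, $M_ez_e^*=z_e^*$, so by the choice of $w_e$ the gradient of each term at $x^*$ does not depend on $\delta$.
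\end{proof}

Draw the vectors $u_v$ independently and uniformly. We compare the true oracle with an \emph{ideal} one. At first only $o$ is known, and a set $e$ is \emph{open} if it contains a known element. The ideal oracle omits from~\eqref{eq:mask} all terms that are not open. After block $i$ is evaluated, those of its nodes that lay in open sets become known.

While $v$ is unknown, $u_v$ enters the ideal answers only through the products $u_v^Tx_v$. Apply Lemma~\ref{le:hidden} to each node, up to the time it becomes known. With probability $1-o(1)$, all unknown nodes satisfy $|z_v|\le\delta/\sqrt{|V|}$ at every query and at the output. The omitted terms and their gradients then vanish, and the two runs coincide. It is therefore enough to analyze the ideal run on this event.

\subsection{An ill-conditioned scenario}

In each stage of the next instance, $m$ chains compete to meet one demand. All but one are anchored to zero at the far end. The remaining chain can be recognized only by reaching its end, which also starts the next stage.

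\begin{proposition}\label{pr:ill}
Let $\kappa\ge40m$. For every $N$ and every $N$-successful method, there is a problem on which the method wastes $\Omega(s\sqrt{m\kappa})$ evaluations with probability at least $1/3$.
\end{proposition}
\begin{proof}
Decreasing $s$ by a constant factor, we may assume $s\le m/40$. Let $T=\lfloor\sqrt{\kappa/(40m)}\rfloor$, and draw $i_1,\dots,i_s\in[m]$ independently and uniformly. The nodes are $(j,i,k)\in[s]\times[m]\times[T]$, and $(j,i,k)$ belongs to block $i$. Put $y_0=z_o$ and $y_j=z_{j,i_j,T}$. For each stage $j$, take the linear forms
\[
\frac{z_{j,i,k}-z_{j,i,k+1}}{\sqrt2}\ \ (k<T),\qquad z_{j,i,T}\ \ (i\ne i_j),\qquad\frac{D_j}{\sqrt{m+1}},
\]
where $D_j=\sum_iz_{j,i,1}-y_{j-1}/2$. Add the zero form on the node $(s,i_s,T)$. Each node then lies in two sets.

All forms vanish when $z_{j,i_j,k}=2^{-j}$ and the other nodes are zero, so at most $s$ blocks are free. We use $w_e=\sqrt2\,2^{-j}$ for all the difference forms of stage $j$. The forms $z_{j,i,T}$ have $M_e=0$ and do not appear in~\eqref{eq:mask}.

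To bound the Hessian, set $y_0=0$. Let $E_{ji}=\sum_k(z_{j,i,k}-z_{j,i,k+1})^2$, with $z_{j,i,T}^2$ added if $i\ne i_j$. Then $\Phi\ge\frac14\sum_{j,i}E_{ji}+\frac1{4m}\sum_jD_j^2$. Hence the numbers $b_j=|D_j|+\sum_i\sqrt{TE_{ji}}$ satisfy $\sum_jb_j^2\le8mT\Phi$. Moreover,
\[
|z_{j,i,k}|\le\sqrt{TE_{ji}}\quad(i\ne i_j),\qquad|z_{j,i_j,k}|\le|y_{j-1}|/2+b_j .
\]
The second inequality gives $\sum_j\max_kz_{j,i_j,k}^2\le4\sum_jb_j^2$. Thus $\|z\|^2\le4T^2\Phi+32mT^2\Phi$. We may take $\lambda=1/(18mT^2)$, and Lemma~\ref{le:mask} applies because $40mT^2\le\kappa$.

Say that stage $j$ starts when the set of $D_j$ opens. From then on, each evaluation of block $i$ uncovers at most one more node of the chain $(j,i)$. Say that the stage ends when block $i_j$ has received $\lceil T/2\rceil$ such evaluations. The stages occupy disjoint periods. If stage $s$ never ends, at least $T/2$ nodes of its free chain stay unknown. The output error is then at least $2^{-s-1}\sqrt{T/2}>\varepsilon\sqrt T\ge\varepsilon\|x^*\|$. So all stages end with probability at least $2/3-o(1)$.

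Fix the vectors $u_v$, the random choices of the method, and $i_1,\dots,i_{j-1}$. Until $(j,i_j,T)$ is known, the ideal run agrees with a run that does not depend on $i_j$, namely the one in which the term joining $y_j$ to the next stage (or the final zero form) is always omitted. In that run, order the blocks by the time at which they receive their $\lceil T/2\rceil$-th evaluation of stage $j$. Call the stage \emph{quick} if $i_j$ is among the first $\lfloor m/10\rfloor$ of them. This has probability at most $1/10$. By Markov's inequality, more than half of the stages are quick with probability at most $1/5$.

A stage that ends and is not quick wastes at least $(\lfloor m/10\rfloor-s)T/2\ge mT/40$ evaluations. So at least $smT/80$ evaluations are wasted with probability at least $2/3-1/5-o(1)>1/3$. By averaging, the same holds for some fixed instance.
\end{proof}

\subsection{A well-conditioned scenario}

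The term $sm$ needs a separate argument. Exact answers allow group testing, because one evaluation can carry information about many blocks. We control this as in adaptive sensing~\cite{ACD13}.

\begin{proposition}\label{pr:well}
Every $N$-successful method has $N\ge sm/50$.
\end{proposition}
\begin{proof}
Draw $i_1,\dots,i_s$ as before. Block $i$ consists of vectors $x_{ji}\in\R^p$, $j\in[s]$, each constrained to the unit ball. Draw independent centered Gaussian vectors $u_{ji}$, with covariance $4I/p$ if $i=i_j$ and $I/p$ otherwise. Put
\[
a_j=\sum_iu_{ji}^Tx_{ji},\qquad y_0=\tfrac12,\qquad y_j=u_{ji_j}^Tx_{ji_j}.
\]
Let $\pi_j=8^{-j}$ for $j\le s$, $\pi_{s+1}=0$ and $\lambda_j=\frac74\pi_j-\frac34\pi_{j+1}$. On the balls, take $\psi(x)=\sum_{j,i}\lambda_j\|x_{ji}\|$, and let
\[
f(x)=\tfrac12\|x\|^2+\tfrac12\sum_{j=1}^s\big(\tfrac38y_{j-1}-a_j-\delta\big)_+^2 .
\]

Suppose first that $\delta=0$ and that the norms $\|u_{ji}\|$ are exactly $2$ for $i=i_j$ and $1$ otherwise. Let $x_{ji_j}$ have length $\pi_j/4$ in the direction of $u_{ji_j}$, and let all other vectors be zero. The $j$th bracket then equals $\pi_j$. The optimality conditions hold, with the strict inequality $\pi_j\|u_{ji}\|<\lambda_j$ for $i\ne i_j$.

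The minimizer over these $s$ lengths depends continuously on $\delta$ and on the norms. So for small $\delta$, with probability $1-o(1)$, the solution has the same form, with lengths between $\pi_j/5$ and $\pi_j$. When all norms are at most $3$, the block Lipschitz constants are at most $22$. Hence $F/22$ satisfies both assumptions.

Stage $1$ starts with the run. Stage $j$ ends, and stage $j+1$ starts, at the first evaluation of block $i_j$ during stage $j$. The ideal oracle omits the brackets of the stages that have not started. An evaluation of block $i$ discloses $u_{ji}$ for the stages $j$ that have started. By Lemma~\ref{le:hidden}, all products with undisclosed vectors are $o(1)$ with probability $1-o(1)$. On this event the true and ideal runs coincide, and an accurate output requires all stages to end.

Fix the random choices of the method and the data of the stages before $j$. During stage $j$, an evaluation of block $i$ sees $u=(u_{j1},\dots,u_{jm})$ only through $u_{ji}$ and the single number $a_j$. Follow the run for $n_0=\lfloor m/25\rfloor$ evaluations as if the stage never ended. The method has then observed the projection of $u$ on an adaptively chosen subspace. This subspace contains the evaluated blocks and at most $n_0$ further dimensions. Let $\Pi$ be its orthogonal projector, and let $\Pi_i$ be the projector on block $i$. Then
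\[
\sum_{i\text{ not evaluated}}\tr(\Pi\,\Pi_i)\le n_0 .
\]

Compare the law of the observations when $i_j=i$ with their law when $u$ has covariance $I/p$. In both cases the density of a sequence of observations is the Gaussian density on the subspace that this sequence determines. The first covariance dominates the second, so the likelihood ratio is at least
\[
\det(I+3\Pi\,\Pi_i\Pi)^{-1/2}\ge1-\tfrac32\tr(\Pi\,\Pi_i).
\]
Averaging over $i$, the probability that $i_j$ has not been evaluated is at least $(m-n_0-\frac32n_0)/m\ge9/10$. As in Proposition~\ref{pr:ill}, with positive probability all stages end and at least half of them last more than $m/25$ evaluations.
\end{proof}

\subsection{The optimal complexity}

\begin{theorem}\label{th:lower}
Let $m,\kappa\ge100$, $1\le s\le m$ and $\varepsilon\le8^{-s-1}$, and put
\[
N^*=s(m+\sqrt{m\kappa})+s\sqrt\kappa\log(1/\varepsilon).
\]
Every $N$-successful method has $N=\Omega(N^*)$, and there is one with $N=O(N^*\log^4(m\kappa))$.
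\end{theorem}
\begin{proof}
Here $s=O(\log(1/\varepsilon))$. For the upper bound, stop Algorithm~\ref{al:main} after three times the bound of Theorem~\ref{th:upper}(b), and use Markov's inequality.

Propositions~\ref{pr:ill} and~\ref{pr:well} give the first term of $N^*$, because $\sqrt{m\kappa}=O(m)$ when $\kappa<40m$. The last term is the classical cost with known support. To obtain it in our model, let $\beta=1-3/\sqrt\kappa$ and $T=\lceil2N/s\rceil$. Give each of the first $s$ blocks a chain of $2T$ nodes, with forms $(z_k-\beta z_{k-1})/\sqrt2$, where $z_0=z_o$, and the zero form on the last node. The other blocks enter only through $\frac12\|x\|^2$. Lemma~\ref{le:mask} applies with $\lambda=(1-\beta)^2/2$ and $z_k^*=\beta^k$.

At least half of these blocks are evaluated at most $T$ times, so their last $T$ nodes stay unknown. For small $\delta$, the squared error of the output is then at least
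\[
\frac s8\sum_{k=T+1}^{2T}\beta^{2k}\ge\frac{\beta^{2T}}{16}\|x^*\|^2 .
\]
Hence $\beta^T\le4\varepsilon$, which gives $T\ge2$ and $N\ge sT/4=\Omega(s\sqrt\kappa\log(1/\varepsilon))$.
\end{proof}

\section{Final remarks}\label{sec:final}

Not knowing the free blocks adds a cost that is independent of the accuracy and of degeneracy. Up to logarithms, it is $m+\sqrt{m\kappa}$ evaluations per free block. For $\kappa\ge40m$, the waste bound of Theorem~\ref{th:upper}(a) is itself optimal, however many evaluations a method may spend on the free blocks. For smaller $\kappa$, our lower bound counts all evaluations.

Some questions are not settled here. When $\log(1/\varepsilon)$ is much smaller than $s$, Theorem~\ref{th:upper} still holds, but we have no matching lower bound. The lower bounds use large blocks and feasible queries, so blocks of size one may allow faster methods. We do not claim that the dependence on $\omega$ in Theorem~\ref{th:upper}(c) is optimal. The analysis needs a unique solution and a known $\kappa$.

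We have not tuned the constants or run numerical tests. The rule in Algorithm~\ref{al:contract} suggests a practical experiment: replace the two probability levels of~\cite{LSS25} by weights that grow with each block's share of the residual.

\end{document}
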